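# Quadratic or Universal: Budget-Constrained Opinion Dynamics on Directed Networks with Three or More Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who divide a hard budget among several topics by projected gradient ascent, under directed and purely friendly social influence. Disagreement on each topic is charged through a strictly convex, continuously differentiable cost of the opinion difference. For three or more topics, we show that opinions converge on every network if and only if this cost is quadratic on the range of feasible differences. The same condition characterizes uniqueness of the Nash equilibrium. Every other such cost is universal on an explicit open part of the budget simplex, even when agents differ only in their preferences and neighbors. On compact subsets of that region, a chosen group of agents can be made to follow any continuous vector field, or to have any nonempty compact set of equilibrium opinions, up to an arbitrarily small error. Finding an approximate Nash equilibrium is then PPAD-hard. The constructions use auxiliary agents and preferences far above the budget.

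## I. Introduction

People who decide how to spend their time or money tend to imitate their peers. Models of this process usually charge each agent the square of its disagreement with each neighbor, which yields linear averaging. The square is commonly regarded as a convenience. Without budgets this view is justified, since a friendly network of stubborn agents settles at a unique equilibrium under other strictly convex costs as well. In this paper, we show that the view fails under scarcity. Once three topics compete for a budget, any departure from the square within a broad class of costs lets a friendly network amplify opinion changes, reverse them, and compute with them.

#### Literature review

Wankhede, Mandal, Martínez and Tallapragada [1] introduced projected opinion dynamics for resource allocation. For quadratic costs on undirected signed networks, they found a potential function and deduced convergence to the equilibrium set. They proposed directed networks and more general utilities as the next problems to study. We consider the two together, for friendly networks.

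The game behind linear averaging is studied in [2], and non-quadratic costs of scalar disagreement appear in [3], [4]. The multidimensional theory in [5] covers general costs, but concerns the price of anarchy in games where the two ends of a link pay the same cost. On directed graphs, agreement is known to tolerate nonlinear coupling [6], [7], while linear averaging combines well with convex constraints [8]. Constraints can also create new behavior. Agent-specific subspace constraints induce signed effective weights [9], and directed averaging on spheres can have attracting rotations [10]. In our constructions, all agents have the same convex constraint set.

The closest characterization we know is static. Aczél, Ng and Wagner [11] showed, under mild conditions, that a topic-by-topic rule for merging allocations over at least three topics preserves the total only if it is a weighted arithmetic mean. Projection evades this obstruction, because it restores feasibility for any rule. We show that stability nevertheless forces linearity.

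Our universality statements are modeled on those for competing species [12] and exchange economies [13]. Markets with social influence and endogenous prices are known to be PPAD-hard [14]. We borrow two ideas from neural networks: passing from static to dynamic approximation [15], and building maps from near-identity layers [16]. Those works may use weights of either sign, whereas we must produce negative signs from friendly links. Our way of doing so is related to the fact that products of positive definite matrices can have negative eigenvalues [17].

#### Statement of contributions

Fix $m\ge3$ topics, a budget $B>0$, and a strictly convex $C^1$ cost $\phi$ that is minimized at $0$ and applied topic by topic. Consider friendly directed networks with unit prices, unit preference weights, common budget $B$, and arbitrary non-negative preferences.

1. Convergence on every such network and uniqueness of the Nash equilibrium on every such network are each equivalent to $\phi$ being quadratic on $[-B,B]$ (Theorem VI.2).

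2. If $\phi$ is not quadratic there, acyclic networks approximate every continuous map into an explicit open subset $\mathcal O$ of the budget simplex (Theorem IV.6). With feedback, networks approximate arbitrary continuous dynamics and arbitrary nonempty equilibrium sets on compact subsets of $\mathcal O^N$, for any number $N$ of chosen agents (Theorems V.2 and VI.1). Approximate equilibria are PPAD-hard to find, even with bounded weights and boundedly many neighbors per agent (Theorem VI.4).

3. If such a non-quadratic $\phi$ is even, sustained oscillations occur on networks whose ratios $a_{ik}/a_{ki}$ are all arbitrarily close to one (Corollary VII.2). Exact symmetry restores convergence to the equilibrium set. So does removing the budgets or keeping only two topics (Theorem V.1).

#### Notation

The $j$th entry of a vector $x$ is $x^j$, the standard basis vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. Vectors carry the Euclidean norm and continuous maps the supremum norm. We write $\|x\|_D^2=x^\top Dx$ and $Z=\{d\in\mathbb R^m:\mathbf 1^\top d=0\}$. The orthogonal projection onto $Z$ is $P$, and $\mathcal P_{\mathcal X}$ is the nearest point map of a set $\mathcal X$. The tangent and normal cones of a convex set are $T_{\mathcal X}(x)$ and $\mathsf N_{\mathcal X}(x)$.

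## II. Preliminaries

Let $\mathcal X$ be compact and convex, and let $f$ be continuous. The projected dynamical system $\dot x=\mathcal P_{T_{\mathcal X}(x)}(-f(x))$ has a Carathéodory solution on $[0,\infty)$ from every point of $\mathcal X$. Its solutions satisfy $\|\dot x\|\le\|f(x)\|$ and are exactly those of

$$\dot x\in-f(x)-\mathsf N_{\mathcal X}(x) \tag{1}$$

(see [18]). Moreover, by [19, Prop. 3.2 and Thm. 3.6], a continuous curve in $\mathcal X$ is a solution if and only if, for all $u\in\mathcal X$ and $s\le t$,

$$\tfrac12\|x(t)-u\|^2-\tfrac12\|x(s)-u\|^2\le-\int_s^t\langle f(x),x-u\rangle . \tag{2}$$

We never assume that solutions are unique.

We use Ekeland's principle [20] in the following form. If $\psi\ge0$ is continuous on a closed subset $\mathcal F$ of a Banach space and $y_0\in\mathcal F$, then some $\bar y\in\mathcal F$ satisfies

$$\psi(\bar y)\le\psi(y_0),\qquad \psi(y)\ge\psi(\bar y)-\tfrac12\|y-\bar y\|\quad\forall y\in\mathcal F. \tag{3}$$

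**Definition II.1 (Pure-Circuit [21]).** An instance consists of finitely many nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution labels the nodes with $0$, $1$ or $\bot$ subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it. •

Finding a solution is PPAD-complete [21].

## III. Modeling and Problem Setup

There are $n$ agents and $m$ topics. As in [1], agent $i$ holds an opinion $z_i$ in

$$\mathcal K_i=\{z\in\mathbb R^m: z\ge0,\ c_i^\top z\le B_i\},$$

where the prices $c_i$ and the budget $B_i$ are positive. It has a preference $p_i\ge0$ and a positive diagonal matrix $D_i=\operatorname{diag}(w_i^1,\dots,w_i^m)$ of preference weights. Its utility is

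$$U_i(z)=-\tfrac12\|z_i-p_i\|_{D_i}^2-\sum_{k\ne i}a_{ik}\Phi(z_i-z_k),\qquad \Phi(d):=\sum_{j=1}^m\phi(d^j).$$

The utility of [1] is the case $\phi(s)=s^2/2$. We say that $i$ *listens to* $k$ when $a_{ik}>0$. Two assumptions are always in force.

**(SA1) (Conformity cost.)** The function $\phi:\mathbb R\to\mathbb R$ is strictly convex and $C^1$, and $g:=\phi'$ satisfies $g(0)=0$. •

**(SA2) (Friendly network.)** The weights $a_{ik}$ are non-negative and need not be symmetric. •

Opinions evolve by

$$\dot z_i=\mathcal P_{T_{\mathcal K_i}(z_i)}(-f_i(z)),\qquad f_i(z):=D_i(z_i-p_i)+\sum_{k\neq i}a_{ik}\,g(z_i-z_k). \tag{4}$$

Each $U_i$ is strictly concave in $z_i$. Hence the equilibrium set $\mathcal E$ of (4) is the set of Nash equilibria, and it is nonempty by Brouwer's theorem.

**Definition III.1 (Uniform network).** A network is *uniform with budget $B$* if $D_i=I$, $c_i=\mathbf 1$ and $B_i=B$ for all $i$. The common constraint set is then denoted by $\mathcal K$, and its budget face by $\Delta=\{z\ge0:\mathbf 1^\top z=B\}$. •

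We measure the quadratic range of the cost by

$$s_\phi:=\sup\{s\ge0: g\text{ is linear on }[-s,s]\},$$

and we set $\mathcal O:=\{z\in\Delta: z^j>s_\phi/m\ \ \forall j\}$. The universality results use one further assumption.

**(A1) (Three topics and a non-quadratic cost.)** We have $m\ge3$, and $\phi$ is not quadratic on $[-B,B]$, that is, $s_\phi<B$. •

**Remark III.2 (On the assumptions).** Under (A1), $\mathcal O$ is a nonempty relatively open simplex. It is the whole relative interior of $\Delta$ when $s_\phi=0$. This holds for $|s|^\alpha$ with $1<\alpha\ne2$, for $\log\cosh s$, and for $s^2+\epsilon s^4$ with any $\epsilon>0$. •

#### Objectives

We seek the costs for which (4) is well behaved on all friendly networks, and a description of what can happen for the remaining costs.

## IV. Opinion Maps of Acyclic Networks

We first determine how one agent's equilibrium opinion can depend on the opinions of $N$ others. Let $X=\Delta^N$, with points $x=(x_1,\dots,x_N)$.

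**Definition IV.1 (Circuit).** A *circuit* is a finite list of continuous maps $y_i:X\to\Delta$. The first $N$ are the *inputs* $y_i(x)=x_i$. Each later one is a *gate*

$$y_i(x)=\operatorname*{argmin}_{z\in\Delta}\Big\{\sum_{k<i}\alpha_{ik}\Phi(z-y_k(x))-\langle b_i,z\rangle\Big\}, \tag{5}$$

where $b_i\in\mathbb Z^m$ and the $\alpha_{ik}$ are non-negative integers, not all zero. Let $\mathcal F$ be the uniform closure of the set of maps that occur in circuits. Let $\mathcal F_r$ consist of those $y\in\mathcal F$ whose entries all exceed $r$ throughout $X$. •

A gate is the limiting best response of an agent with large weights and preferences, as Lemma IV.7 will make precise.

**Lemma IV.2 (Closure properties).**

1. Let $E:\Delta\times X\to\mathbb R$ be a uniform limit of functions $\sum_l\alpha_l\Phi(z-q_l(x))-\langle b,z\rangle$, where the sums are finite and nonempty, $\alpha_l>0$, $q_l\in\mathcal F$ and $b\in\mathbb R^m$. If each $E(\cdot,x)$ has a unique minimizer $y(x)$, then $y\in\mathcal F$.
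2. If $y\in\mathcal F$, $d\in Z$, and $y+d$ takes values in $\Delta$, then $y+d\in\mathcal F$.
3. All constant maps into $\Delta$ belong to $\mathcal F$.

*Proof:* By uniform continuity, we may take the approximants in 1) to have rational coefficients and maps $q_l$ that occur in circuits. After concatenating circuits and clearing denominators, their minimizers $y_\nu$ are gates. If $x_\nu\to x$, every limit point of $y_\nu(x_\nu)$ minimizes $E(\cdot,x)$ and so equals $y(x)$. Since $X$ is compact, $y_\nu\to y$ uniformly.

For 2), use $E=\Phi(z-y(x))-\langle g(d),z\rangle$, whose gradient vanishes at $z=y(x)+d$. For 3), the minimizer of $\Phi(z-x_1)-tz^1$ is identically $Be_1$ when $t$ is large. Now apply 2). ∎

Translated copies let us smooth the cost. For each $r>0$, fix a probability measure $\mu_r$ on $Z$ with a smooth density that is invariant under permutations of the entries and supported in $[-r,r]^m$. All entries have the same smooth marginal density $\rho_r$. Put

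$$\Phi_r(u)=\int\Phi(u-d)\,d\mu_r(d),\qquad g_r=g*\rho_r,\qquad h_r=g_r' .$$

Then $\nabla\Phi_r(u)=g_r(u)$, the function $g_r$ is smooth, and $g_r\to g$ locally uniformly as $r\to0$. Also $h_r(s)=\int\rho_r(s-t)\,dg(t)>0$, because $g$ is strictly increasing. If $q\in\mathcal F_r$, then $q+d\in\mathcal F$ for every $d$ in the support of $\mu_r$. Taking Riemann sums shows that $\Phi_r(z-q(x))$ may be used as a term in Lemma IV.2.

We study $\mathcal F$ through its tangent directions. For $y\in\mathcal F_0$, define

$$\mathcal C(y)=\{v\in C(X,Z):\ \operatorname{dist}(y+\epsilon v,\mathcal F)=o(\epsilon)\text{ as }\epsilon\downarrow0\}.$$

This is a closed cone. By Lemma IV.2,

$$\mathcal C(y+d)=\mathcal C(y)\qquad\text{whenever }d\in Z\text{ and }y,\,y+d\in\mathcal F_0. \tag{6}$$

**Lemma IV.3 (Tangent directions are social forces).** Let $y\in\mathcal F_0$.

1. $\mathcal C(y)$ is the closed convex cone generated by the constant maps into $Z$ and the maps $-Pg(y-q)$ with $q\in\mathcal F$. It contains $-Pg_r(y-q)$ for all $q\in\mathcal F_r$.
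2. If $q\in\mathcal F_r$ and $Pg_r(y-q)\in\mathcal C(y)$, then
$$P[h_r(y-q)\odot v]\in\mathcal C(y)\qquad\forall v\in\mathcal C(q). \tag{7}$$

*Proof:* Let $\mathcal G$ be the generated cone. It contains $-Pg_r(y-q)$ for $q\in\mathcal F_r$, by Riemann sums.

Consider $v=b-\sum_l\alpha_lPg(y-q_l)$ with $b\in Z$, $\alpha_l\ge0$ and $q_l\in\mathcal F$. Choose $r>0$ with $y\in\mathcal F_r$, and let $y_\epsilon\in\mathcal F$ minimize

$$\frac{\Phi_r(z-y)}{h_r(0)}+\epsilon\Big[\sum_l\alpha_l\Phi(z-q_l)-\langle b,z\rangle\Big].$$

For $\epsilon=0$ the unique minimizer is $y$, since the gradient there is a multiple of $\mathbf 1$. Thus $y_\epsilon\to y$ uniformly, and $y_\epsilon$ has positive entries for small $\epsilon$. With $u=y_\epsilon-y$, the optimality condition reads

$$Pg_r(u)/h_r(0)=\epsilon\,(v+o(1)).$$

The left side is $u+O(\|u\|^2)$, so $u=\epsilon v+o(\epsilon)$ uniformly on $X$. Hence $\mathcal G\subseteq\mathcal C(y)$.

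Next take any $r>0$ and $q\in\mathcal F_r$ with $Pg_r(y-q)\in\mathcal G$. Given $v\in\mathcal C(q)$, choose $q_\epsilon=q+\epsilon v+o(\epsilon)$ in $\mathcal F$. For small $\epsilon$ we have $q_\epsilon\in\mathcal F_r$, and therefore

$$\epsilon^{-1}\big[Pg_r(y-q)-Pg_r(y-q_\epsilon)\big]\in\mathcal G .$$

The limit $P[h_r(y-q)\odot v]$ also lies in $\mathcal G$. For $q=y$ and small $r$, the hypothesis holds trivially and the limit is $h_r(0)v$. So $\mathcal C(y)=\mathcal G$, and both claims follow. ∎

The *slack* of a continuous map $y:X\to\Delta$ is

$$\sigma(y):=\sum_{j=1}^m\min_{x\in X}y^j(x).$$

It is continuous, concave, and unchanged by translations in $Z$. Let $\Omega$ be the set of continuous maps $y:X\to\Delta$ with positive entries and $\sigma(y)>s_\phi$. The next result is the step at which friendly links produce negative signs.

**Lemma IV.4 (Three topics reverse a sign).** Suppose (A1) holds and $y\in\mathcal F\cap\Omega$. Then $M\,\mathcal C(y)\subseteq\mathcal C(y)$ for every linear map $M:Z\to Z$.

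*Proof:* Fix $s_0\in(s_\phi,\sigma(y))$. The function $g$ is not affine on $(-s_0,s_0)$. Choose $0<r<(\sigma(y)-s_0)/m$ so small that $g_r$ is not affine there either, and write $h=h_r$. There is then a number $s$ with

$$|s|<s_0,\qquad h(s)\ne h(0),\qquad h'(s)\ne0. \tag{8}$$

Let $d=s(e_k-e_l)$ with $k\ne l$. Translate $y$ to the map $\hat y$ for which

$$\min_X\hat y^j=\max\{d^j,0\}+\frac{\sigma(y)-|s|}{m}\qquad\forall j. \tag{9}$$

This is a translation in $Z$, because the right sides sum to $\sigma(y)$. Both $\hat y$ and $\hat y-d$ lie in $\mathcal F_r$, and both have the cone $\mathcal C(y)$ by (6). The map $Pg_r(d)$ is constant, so (7) applies to this pair. Thus $v\mapsto P[h(d)\odot v]$ preserves $\mathcal C(y)$.

Let $\mathcal S$ be the set of linear maps $Z\to Z$ that preserve $\mathcal C(y)$. It is a closed convex cone and is closed under products. We have shown that it contains $P\operatorname{diag}(\eta)$ for every permutation $\eta$ of

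$$(h(s),h(-s),h(0),\dots,h(0)).$$

This vector is positive and not constant. Averaging over the permutations that send a fixed largest entry to position $j$ gives a positive multiple of $\mathbf 1+t'e_j$ with $t'>0$. Hence $I+t\Pi_j\in\mathcal S$ for some $t>0$, where $\Pi_j$ is the orthogonal projection onto the line through $Pe_j$. It follows that

$$\Pi_j=\lim_{\nu\to\infty}(1+t)^{-\nu}(I+t\Pi_j)^\nu\in\mathcal S.$$

Any two distinct vectors $Pe_j$, $Pe_k$ make an angle with cosine $-1/(m-1)$. For three distinct topics $j,k,l$, we therefore have

$$\Pi_j\Pi_k\Pi_l\Pi_j=-\frac{1}{(m-1)^3}\,\Pi_j .$$

So $\mathcal S$ contains $\pm\Pi_j$, and hence $\pm\Pi_j\Pi_k$ for all $j,k$. These products are nonzero multiples of $(Pe_j)(Pe_k)^\top$, which span the linear maps on $Z$. ∎

**Lemma IV.5 (Every direction is tangent).** Suppose (A1) holds and $y\in\mathcal F\cap\Omega$. Then $\mathcal C(y)=C(X,Z)$.

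*Proof:* By Lemma IV.4, $\mathcal C(y)$ is a linear space. Define

$$\mathcal A(y)=\{\gamma\in C(X,\mathbb R):\gamma u\in\mathcal C(y)\ \ \forall u\in Z\}.$$

This is a closed subspace containing the constants. It contains every entry of every $v\in\mathcal C(y)$, by Lemma IV.4 with $M=ue_j^\top$. Since every $v\in C(X,Z)$ equals $\sum_jv^jPe_j$, it suffices to prove that $\mathcal A(y)=C(X,\mathbb R)$. We verify the two remaining hypotheses of the Stone–Weierstrass theorem.

*Separation of points.* Suppose that all elements of $\mathcal A(y)$ agree at $x$ and $x'$. Then so does $Pg(y-q)$, for every $q\in\mathcal F$. The map $Pg$ is strictly monotone on $Z$, hence injective there. Thus $y(x)-q(x)=y(x')-q(x')$ for all $q\in\mathcal F$. A constant $q$ gives $y(x)=y(x')$, and the inputs then give $x=x'$.

*Closure under products.* Take $r$, $h$ and $s$ as in (8). For any $y',q'\in\mathcal F_r\cap\Omega$ and any topic $j$,

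$$\gamma\in\mathcal A(q')\ \Longrightarrow\ h(y'^j-q'^j)\,\gamma\in\mathcal A(y'). \tag{10}$$

Indeed, $\mathcal C(y')$ is a linear space containing $-Pg_r(y'-q')$, so (7) applies. Use it with $v=\gamma(e_j-e_k)$, and subtract entry $l$ of the result from entry $j$, where $j,k,l$ are distinct.

Now let $\beta,\gamma\in\mathcal A(y)$. Take $d=s(e_1-e_2)$ and $\hat y$ as in (9). By (6), $\mathcal A(\hat y)=\mathcal A(\hat y-d)=\mathcal A(y)$. So $\mathcal F$ contains maps

$$q_\epsilon=\hat y-d+\epsilon\beta(e_1-e_2)+o(\epsilon),$$

and these lie in $\mathcal F_r\cap\Omega$ for small $\epsilon$. Apply (10) first with $(y',q',j)=(q_\epsilon,\hat y,3)$ and then with $(\hat y,q_\epsilon,1)$. We find that $\mathcal A(y)$ contains

$$h(\hat y^1-q_\epsilon^1)\,h(q_\epsilon^3-\hat y^3)\,\gamma=h(s)h(0)\gamma-\epsilon\,h'(s)h(0)\,\beta\gamma+o(\epsilon).$$

Subtract $h(s)h(0)\gamma$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Since $h'(s)h(0)\ne0$, we obtain $\beta\gamma\in\mathcal A(y)$. ∎

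**Theorem IV.6 (Acyclic networks approximate all continuous maps).** Suppose (A1) holds. Then $\Omega\subseteq\mathcal F$. In particular, every continuous map $X\to\mathcal O$ belongs to $\mathcal F$.

*Proof:* The set $\Omega$ is convex, and it is open in the affine space of continuous maps with $\mathbf 1^\top y=B$. Its subset $\mathcal F\cap\Omega$ is relatively closed and contains the constant map $(B/m)\mathbf 1$. By connectedness, it suffices to show that this subset is open.

Let $y_0\in\mathcal F\cap\Omega$, and let the closed ball of radius $2\delta$ about $y_0$ lie in $\Omega$. Take $y^*\in\Omega$ with $\|y^*-y_0\|\le\delta$, and apply (3) to $\psi(y)=\|y-y^*\|$. The resulting $\bar y$ is within $2\delta$ of $y_0$, so it lies in $\mathcal F\cap\Omega$.

Put $v=y^*-\bar y$. Lemma IV.5 provides maps $\bar y+\epsilon v+o(\epsilon)$ in $\mathcal F$. Substituting them in (3) gives

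$$(1-\epsilon)\|v\|\ge\|v\|-\tfrac\epsilon2\|v\|-o(\epsilon).$$

Hence $v=0$ and $y^*\in\mathcal F$. The last claim holds because, by compactness of $X$, continuous maps into $\mathcal O$ belong to $\Omega$. ∎

Finitely many maps can be approximated by *output* gates of one circuit. The gate that minimizes $\Phi(z-y_k)$ copies $y_k$. By appending such copies, we may assume that outputs do not listen to inputs and that no gate listens to an output.

It remains to turn gates into agents. Let $\bar g=\max_{|s|\le B}|g(s)|$. Adding a multiple of $\mathbf 1$ to $b_i$ does not change (5), so we always arrange that

$$b_i^j\ge1+\bar g\sum_k\alpha_{ik}\qquad\forall j.$$

All partial derivatives of the objective in (5) are then at most $-1$ on $\mathcal K$. Hence $y_i(x)$ is also its unique minimizer over $\mathcal K$.

The *realization with gain* $\Lambda$, for an integer $\Lambda>B$, replaces gate $i$ by a uniform agent with

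$$a_{ik}=\Lambda\alpha_{ik},\qquad p_i=\Lambda b_i .$$

For this agent $\partial U_i/\partial z_i^j\ge\Lambda-B$ at every feasible profile. Its best responses therefore lie in $\Delta$. If it cannot gain more than $1$ by deviating, its unspent budget is at most $1/(\Lambda-B)$.

**Lemma IV.7 (Realization of a circuit).** Fix a circuit and $\eta>0$. The following holds for all sufficiently large gains $\Lambda$. Suppose that, at a feasible profile $z$, each input has unspent budget at most $1/(\Lambda-B)$ and no gate agent can gain more than $1$. Then some $x\in X$ satisfies $\|z_i-y_i(x)\|\le\eta$ for all inputs and gates $i$.

*Proof:* Otherwise there are counterexamples with $\Lambda\to\infty$ that converge to a profile $\bar z$. The inputs of $\bar z$ form a point $x\in X$. Up to an additive constant, $-U_i/\Lambda$ is the objective in (5), with $z_k$ in place of $y_k(x)$, plus $\|z_i\|^2/(2\Lambda)$. So each gate opinion $\bar z_i$ minimizes that objective over $\mathcal K$, given the earlier $\bar z_k$. By induction $\bar z_i=y_i(x)$ for all $i$, a contradiction. ∎

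## V. Asymptotic Behavior of Opinions

We begin with the cases in which opinions settle. The arguments are standard, and the last one is the potential argument of [1]. They show which ingredients are needed for the results that follow.

**Theorem V.1 (Convergent cases).** Consider (4), and let $\underline w=\min_{i,j}w_i^j$. In each of the following cases, the equilibrium is unique and attracts every solution at exponential rate $\underline w$.

1. $\phi$ is quadratic on $[-\bar B,\bar B]$, where $\bar B=\max_{i,j}B_i/c_i^j$.
2. The budget constraints are removed, so that $\mathcal K_i=\mathbb R^m_{\ge0}$.
3. $m\le2$ and $c_i=\mathbf 1$ for all $i$.

Further, if $\phi$ is even and $a_{ik}=a_{ki}$ for all $i,k$, every solution tends to $\mathcal E$.

*Proof:* In case 2), the field points inward on the upper faces of large cubes, so global solutions and an equilibrium exist there too. It therefore suffices to show that $\xi=z-z'$ decays for any two solutions $z,z'$. At almost every time, the derivative of a maximum of finitely many absolutely continuous functions equals that of each function attaining it.

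In case 1), $g(s)=g_0s$ on all feasible differences, with $g_0>0$. Monotonicity of the normal cone gives

$$\tfrac12\tfrac{d}{dt}\|\xi_i\|^2\le-\underline w\|\xi_i\|^2+g_0\sum_ka_{ik}\langle\xi_i,\xi_k-\xi_i\rangle .$$

The sum is non-positive when $i$ maximizes $\|\xi_i\|$, which proves the claim.

In cases 2) and 3), let $M=\max_{i,j}|\xi_i^j|>0$. After relabeling topics and solutions, $\xi_i^1=M$ for some $i$. Since $g$ is increasing, $f_i^1(z)-f_i^1(z')\ge\underline wM$. Write agent $i$'s normal vectors in (1) as $\lambda\mathbf 1-\mu$ and $\lambda'\mathbf 1-\mu'$, with non-negative multipliers satisfying complementary slackness. As $z_i^1>0$, we have $\mu^1=0$, and so

$$\dot M\le-\underline wM-(\lambda-\lambda').$$

This suffices if $\lambda\ge\lambda'$, which covers case 2). If $\lambda'>\lambda$, then $z_i'$ exhausts the budget, so $\mathbf 1^\top\xi_i\le0$. This forces $m=2$ and $\xi_i^2=-M$. The same estimate for topic 2, with the solutions exchanged, gives $\dot M\le-\underline wM$.

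In the symmetric case, $f$ is the gradient of

$$V=\tfrac12\sum_i\|z_i-p_i\|^2_{D_i}+\sum_{i<k}a_{ik}\Phi(z_i-z_k),$$

and $\dot V=-\|\dot z\|^2$. So $\dot z$ is square integrable. Every limit point of $z(t)$ is therefore approached along times at which (1) holds and $\dot z\to0$. Since the normal cone has a closed graph, that point lies in $\mathcal E$. ∎

Under (A1), by contrast, a group of agents can be given essentially any dynamics in $\mathcal O$.

**Theorem V.2 (Arbitrary opinion dynamics).** Suppose (A1) holds. Let $Q\subset\mathcal O^N$ be nonempty and compact, let $F:Q\to Z^N$ be continuous, and let $\epsilon>0$. There are a uniform network with integer weights and preferences, and a number $\tau\in(0,\epsilon]$, with the following property.

Consider any solution in which each of the agents $1,\dots,N$ starts with unspent budget at most $\tau$, the other initial opinions being arbitrary. Then $x=(z_1,\dots,z_N)$ satisfies $\|x(t)-x(0)\|\le\epsilon$ on $[0,\tau]$, lies in $\Delta^N$ for $t\ge\tau$, and obeys

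$$\|\dot x(t)-F(x(t))\|\le\epsilon\quad\text{for almost every }t\ge\tau\text{ with }x(t)\in Q. \tag{11}$$

*Proof:* *Construction.* The restriction $G$ of $Pg$ to $Z$ is continuous and injective, with $G(0)=0$. By invariance of domain it has a continuous inverse near $0$. For a sufficiently large integer $a$, the maps

$$Y_i(x)=x_i-G^{-1}\big(-(F_i(x)+Px_i)/a\big)$$

send $Q$ into $\mathcal O$. They satisfy

$$-Px_i-aPg(x_i-Y_i(x))=F_i(x). \tag{12}$$

Extend $Y_i$ to a continuous map $X\to\mathcal O$, using Tietze's theorem followed by projection onto the convex hull of $Y_i(Q)$.

Choose $\eta_0>0$ so that replacing $Y_i(x)$ by any point of $\mathcal K$ within $2\eta_0$ changes the left side of (12) by at most $\epsilon/\sqrt N$. Theorem IV.6 gives a circuit whose outputs are within $\eta_0$ of $Y_1,\dots,Y_N$. Realize it with gain $\Lambda$. Let each agent $i\le N$ listen only to the $i$th output, with weight $a$. Give it the preference $\bar p\mathbf 1$, for an integer $\bar p\ge1+B+a\bar g$.

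*The first $N$ agents.* For $i\le N$ we have $-f_i\ge\mathbf 1$. Thus agent $i$'s spending grows at rate at least $m$ whenever it is below $B$, and so $x(t)\in X$ for $t\ge\tau/m$. Also $\|\dot x\|\le C$ for a constant $C$ independent of $\Lambda$. We take $\tau=\min\{\epsilon,\epsilon/C\}$, which gives the first two assertions.

At points of $\mathcal O$, the normal cone of $\mathcal K$ consists of multiples of $\mathbf 1$. Hence $\dot x_i=-Pf_i(z)$ for almost every $t\ge\tau$ with $x(t)\in Q$. By (12), it remains to show that the output agents are within $\eta_0$ of their circuit values for $t\ge\tau$.

*Tracking.* Shift time so that $x(t)\in X$ for all $t\ge0$. We claim that for every index $i$ and all $\eta,t_0>0$, every sufficiently large $\Lambda$ ensures

$$\|z_i(t)-y_i(x(t))\|\le\eta\qquad\forall t\ge t_0$$

along all such solutions. This is trivial for inputs. Let $i$ be a gate, and assume the claim for all $k<i$.

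By strict convexity, optimality of $y_i(x)$ over $\mathcal K$, and compactness, some $\gamma>0$ satisfies

$$\Big\langle\sum_{k<i}\alpha_{ik}g(u-y_k(x))-b_i,\ u-y_i(x)\Big\rangle\ge2\gamma$$

for all $x\in X$ and $u\in\mathcal K$ with $\|u-y_i(x)\|\ge\eta$. Choose $\delta>0$ so that the left side stays at least $\gamma$ when each $y_k(x)$, $k<i$, is moved by at most $2\delta$ within $\mathcal K$.

Since $\|\dot x\|\le C$, there is $\theta\in(0,t_0/2]$, independent of $\Lambda$, such that each $y_k(x(\cdot))$ varies by at most $\delta$ on intervals of length $\theta$. Apply the induction hypothesis with $\delta$ and $t_0/2$. For fixed $t\ge t_0$, it gives $\|z_k(s)-y_k(x(t))\|\le2\delta$ for $s\in[t-\theta,t]$ and $k<i$.

On this interval, $V(s)=\frac12\|z_i(s)-y_i(x(t))\|^2$ satisfies $V\le B^2$. By (1),

$$\dot V\le2B^2-\Lambda\gamma\qquad\text{almost everywhere on }\{V\ge\eta^2/2\}.$$

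If $(\Lambda\gamma-2B^2)\theta>B^2$, then $V(t)\le\eta^2/2$. This proves the claim. Using it with $\eta=\eta_0$ and $t_0=\tau/2$ completes the proof. ∎

**Corollary V.3 (Sustained oscillations).** Suppose (A1) holds. Some uniform network has a nonempty relatively open set $\mathcal W$ of initial profiles from which agent 1's opinion winds around a circle forever. Solutions starting in $\mathcal W$ eventually stay bounded away from $\mathcal E$.

*Proof:* Since $\dim\Delta\ge2$, we may choose a circle $\Gamma\subset\mathcal O$ of radius $R$ such that $\mathcal O$ contains

$$Q=\{x:\mathbf 1^\top x=B,\ \operatorname{dist}(x,\Gamma)\le R/2\}.$$

Let $u(x)$ be the position, relative to the center, of the projection of $x$ onto the plane of $\Gamma$. Let $J$ be a quarter turn in that plane. Apply Theorem V.2 with $N=1$, $\epsilon=R/32$ and

$$F(x)=(\mathcal P_\Gamma(x)-x)+Ju(x).$$

The two summands are orthogonal, so $\|F\|\ge R/2$ on $Q$. By (11), no equilibrium has $z_1\in Q$.

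Let $\mathcal W$ consist of the profiles at which $\operatorname{dist}(z_1,\Gamma)<R/8$ and agent 1 has unspent budget less than $\tau$. Along a solution from $\mathcal W$, the distance $\delta(t)=\operatorname{dist}(z_1(t),\Gamma)$ is below $R/8+\epsilon$ up to time $\tau$. Afterwards $\dot\delta\le-\delta+\epsilon$ as long as $z_1\in Q$, so

$$\delta(t)\le R/32+(R/8)e^{-(t-\tau)}. \tag{13}$$

Thus $z_1$ stays in the compact set $Q$. By (11), its polar angle grows at rate at least $1-\epsilon/\|u\|\ge1/2$. ∎

## VI. Opinion Formation Game

We now turn to Nash equilibria. Within $\mathcal O$, their location is as unrestricted as the dynamics.

**Theorem VI.1 (Arbitrary equilibrium sets).** Suppose (A1) holds. Let $S\subset\mathcal O^N$ be nonempty and compact, and let $\epsilon>0$. There is a uniform network with integer weights for which $\{(z_1,\dots,z_N):z\in\mathcal E\}$ is within Hausdorff distance $\epsilon$ of $S$.

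*Proof:* Choose distinct points $\xi_1,\dots,\xi_L$ of $S$ that form an $\epsilon/2$-net. Take $\delta\in(0,\epsilon/2]$ such that the closed balls of radius $2\delta$ about them are disjoint. Let $\chi_l:X\to[0,1]$ be continuous, equal to $1$ within distance $\delta$ of $\xi_l$, and equal to $0$ beyond distance $2\delta$. Define

$$Y(x)=\xi_1+\sum_l\chi_l(x)(\xi_l-\xi_1)\in\mathcal O^N .$$

Approximate $Y$ by the outputs of a circuit, and realize the circuit with gain $\Lambda$. Given inputs $x\in X$, let the gate agents best respond in order, and let $\Psi(x)\in X$ be the resulting output opinions. The map $\Psi$ is continuous. By Theorem IV.6, Lemma IV.7 and uniform continuity of $Y$, we can ensure that $\|\Psi-Y\|\le\delta$.

Now identify the $i$th output agent with the $i$th input. The Nash equilibria of the resulting network correspond exactly to the fixed points of $\Psi$.

The map $\Psi$ sends the closed $\delta$-ball about $\xi_l$ in $X$ into itself, so it has a fixed point there by Brouwer's theorem. If $x$ lies outside all the $2\delta$-balls, then $Y(x)=\xi_1$ and $\|x-\Psi(x)\|\ge\delta$. Hence every $\xi_l$ is within $\delta$ of a fixed point, and every fixed point is within $2\delta$ of some $\xi_l$. ∎

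We can now state the characterization announced in the introduction.

**Theorem VI.2 (Only the quadratic cost is well behaved on all networks).** Fix $m\ge3$, $B>0$, and $\phi$ satisfying (SA1). The following statements about friendly uniform networks with budget $B$ are equivalent.

1. $\phi$ is quadratic on $[-B,B]$.
2. Every network has a globally exponentially stable equilibrium.
3. In every network, every solution tends to the equilibrium set.
4. Every network has exactly one Nash equilibrium.

*Proof:* Theorem V.1 gives 1) ⟹ 2), and 2) implies both 3) and 4). If 1) fails, then (A1) holds. Corollary V.3 contradicts 3), and Theorem VI.1 with a two-point set and small $\epsilon$ contradicts 4). ∎

**Remark VI.3 (Unweighted networks suffice).** Theorem VI.2 remains true if only weights $a_{ik}\in\{0,1\}$ are allowed. Given integer weights, replace each agent by $\max_{i,k}a_{ik}$ copies with the same preference. Let every copy of $i$ listen, with unit weight, to the first $a_{ik}$ copies of $k$. Two copies of an agent have the same neighbors, so monotonicity makes their distance decay at least as fast as $e^{-t}$. The solutions on which copies agree are exactly those of the original network. In particular, the equilibria and the oscillating solutions carry over. •

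**Theorem VI.4 (Hardness of approximate equilibria).** Fix $\phi$, $m$ and a rational $B$ satisfying (A1). There is a constant $C$ for which the following problem is PPAD-hard. The input is a uniform network whose weights and preference entries are integers in $[0,C]$, and in which each agent listens to at most $C$ others. The task is to find a rational feasible profile at which no agent can gain more than $1$ by deviating.

*Proof:* Choose rational affine maps $\iota:[0,1]\to\mathcal O$ and $\ell:\mathbb R^m\to\mathbb R$ with $\ell(\iota(t))=t$. Decode an opinion $z$ as $0$ if $\ell(z)\le1/4$, as $1$ if $\ell(z)\ge3/4$, and as $\bot$ otherwise.

Let $\chi_{a,b}$ be the continuous function that is $0$ up to $a$, is $1$ from $b$ on, and is affine in between. Consider the three functions

$$1-\chi_{1/4,\,3/4}\big(\max\{\ell(x_1),\ell(x_2)\}\big),\qquad \chi_{1/4,\,1/2}(\ell(x_1)),\qquad \chi_{1/2,\,3/4}(\ell(x_1)).$$

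An output whose $\ell$-value is within $1/4$ of the first function satisfies the NOR rule after decoding. Two outputs whose $\ell$-values are within $1/4$ of the second and third functions satisfy the PURIFY rule.

Compose each function with $\iota$. By Theorem IV.6, approximate the result by a circuit with error at most $1/8$ in $\ell$. By Lemma IV.7 and uniform continuity, one gain $\Lambda$ makes all three realizations accurate to $1/4$, relative to their actual input opinions, under the hypotheses of that lemma. These three realizations depend only on $\phi$, $m$ and $B$.

Given a Pure-Circuit instance, represent each node by the output agent of a fresh copy of the appropriate realization. The inputs of that copy are the agents representing the input nodes of the corresponding gate. This network has linear size and obeys the stated bounds.

Every agent is a gate agent of some copy. So at a profile where no agent can gain more than $1$, every unspent budget is at most $1/(\Lambda-B)$. Lemma IV.7 then applies to every copy, and decoding solves the instance. ∎

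For $\phi(s)=s^2/2$, the same problem is easy. Simultaneous best response contracts the norm $\max_i\|z_i\|$ by the factor $\bar a/(1+\bar a)$, where $\bar a=\max_i\sum_ka_{ik}\le C^2$.

## VII. When Relations Are Almost Reciprocal

For even costs, Theorem V.1 gives convergence to the equilibrium set on undirected networks. Here we show that no bound $\kappa>1$ on the ratios $a_{ik}/a_{ki}$ can replace exact symmetry. Call a network *$\kappa$-reciprocal* if $a_{ik}\le\kappa a_{ki}$ for all $i,k$.

**Lemma VII.1 (Almost reciprocal networks imitate directed ones).** Let $\phi$ be even, $\kappa>1$, and $\eta,\theta>0$. For any uniform network with $n$ agents, there is a $\kappa$-reciprocal uniform network divided into $n$ groups, with the following property. Consider a solution that starts with agreement inside each group, and any time interval of length $\theta$. On that interval there is a solution $z$ of the original network such that every member of each group $i$ stays within $\eta$ of $z_i$.

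*Proof:* Group $i$ consists of agents $(i,0),\dots,(i,L)$ with preference $p_i$, where $L\ge1$. Agent $(i,l)$ listens to $(i,l-1)$ with weight $\kappa M$, and the reverse weight is $M$. Let $\pi_l$ be proportional to $\kappa^{-l}$, with $\sum_l\pi_l=1$. Replace each original weight $a_{ik}$ by a symmetric link of weight $a_{ik}/\pi_0$ between $(i,0)$ and $(k,L)$. The new network is $\kappa$-reciprocal.

Put $\bar z_i=\sum_l\pi_lz_{il}$, and let $\hat f_{il}$ be the function in (4) for agent $(i,l)$ with the links inside its group omitted. Then

$$\sum_l\pi_l\hat f_{il}=\bar z_i-p_i+\sum_ka_{ik}\,g(z_{i0}-z_{kL})+\kappa^{-L}\sum_ka_{ki}\,g(z_{iL}-z_{k0}), \tag{14}$$

and $\sum_l\pi_l\|\hat f_{il}\|$ is bounded independently of $L$ and $M$.

Write $d_{il}=z_{il}-z_{i,l-1}$. Since $g$ is odd and $\kappa\pi_l=\pi_{l-1}$, inclusion (1) gives, for all $u\in\mathcal K$,

$$\sum_l\pi_l\langle\dot z_{il}+\hat f_{il},\,z_{il}-u\rangle\le-M\sum_{l\ge1}\pi_{l-1}\langle g(d_{il}),d_{il}\rangle\le0. \tag{15}$$

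Let $V_i=\sum_l\pi_l\|z_{il}-\bar z_i\|^2$, so that $V_i(0)=0$. For $u=\bar z_i$, the left side of (15) is $\dot V_i/2$ plus a bounded term. By compactness, the sum multiplying $M$ has a positive lower bound on $\{V_i\ge\pi_L/L^2\}$. For a sufficiently large $M=M(L)$, we get $\dot V_i<0$ on that set. All members of group $i$ then remain within $1/L$ of $\bar z_i$ forever.

As $L\to\infty$, the expression (14) is therefore $f_i(\bar z)+o(1)$, uniformly over solutions and times. Integrating (15) shows that $\bar z$ satisfies inequality (2) for the original network, with a uniform error $o(1)$, whenever $t-s\le\theta$. Taking $u=\bar z(s)$ gives

$$\|\bar z(t)-\bar z(s)\|^2\le C(t-s)+o(1).$$

If the lemma failed for every $L$, we could choose an offending solution and interval for each $L$ and shift the intervals to $[0,\theta]$. By the last estimate and the Arzelà–Ascoli theorem, a subsequence of the curves $\bar z$ would converge uniformly. The limit satisfies (2), so it is a solution of the original network. This is a contradiction. ∎

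**Corollary VII.2 (Oscillations under arbitrarily small asymmetry).** Suppose (A1) holds and $\phi$ is even. For every $\kappa>1$, some $\kappa$-reciprocal uniform network has a solution along which an opinion winds around a circle forever.

*Proof:* Take the network of Corollary V.3 and $\theta=\tau+3$. On an interval of this length, a solution from $\mathcal W$ keeps $z_1$ within $R/4$ of $\Gamma$ and turns it by more than one radian. By (13), it ends with $\operatorname{dist}(z_1,\Gamma)<R/16$ and with agent 1's budget exhausted. For small $\eta$, every feasible profile whose opinions are within $2\eta$ of those at the endpoint is again in $\mathcal W$.

Apply Lemma VII.1, starting each group in agreement and group 1 on $\Gamma$. By induction, the comparison solution on every interval $[\nu\theta,(\nu+1)\theta]$ starts in $\mathcal W$. For small $\eta$, the members of group 1 therefore stay within $R/2$ of $\Gamma$ and turn by at least half a radian on each interval. ∎

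## VIII. An Example

Instability does not require a large network or large weights. Take $m=3$, $B=3$ and $\phi(s)=s^4/2$. Consider a uniform network of twelve agents indexed modulo 12, in which agent $k$ listens to $k+2$ with weight $4$ and to $k+5$ with weight $2$.

Identify $Z$ isometrically with $\mathbb C$, and let $\omega=e^{\mathrm i\pi/6}$. On $Z$ we have $\sum_j(d^j)^4=|d|^4/2$, and hence $Pg(d)=|d|^2d$. Choose preferences with

$$Pp_k=\big(10+4\sqrt3-(2+3\sqrt3)\,\mathrm i\big)\omega^k,$$

and with a component along $\mathbf 1$ so large that $-f_k>0$ at all feasible profiles. Writing $z_k=\mathbf 1+\zeta_k$, the dynamics in the relative interior of $\Delta^{12}$ are

$$\dot\zeta_k=Pp_k-\zeta_k+4|\zeta_{k+2}-\zeta_k|^2(\zeta_{k+2}-\zeta_k)+2|\zeta_{k+5}-\zeta_k|^2(\zeta_{k+5}-\zeta_k).$$

Since $|\omega^2-1|^2=1$ and $|\omega^5-1|^2=2+\sqrt3$, the profile $\zeta_k=\omega^k$ is an equilibrium. It is interior because $\Delta$ has inradius $\sqrt{3/2}$.

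The derivative of $d\mapsto|d|^2d$ in a direction $\delta$ is $2|d|^2\delta+d^2\bar\delta$. Thus perturbations of the form $(-\omega)^k\xi$ make up an invariant plane of the linearization, on which

$$\dot\xi=\big(-7+(2\sqrt3-4)\,\mathrm i\big)\,\xi+\big(-1+(2+3\sqrt3)\,\mathrm i\big)\,\bar\xi .$$

The eigenvalues are $-7\pm2\sqrt{1+7\sqrt3}$, and the larger is about $0.25$. This Nash equilibrium is therefore unstable. By Theorem V.1, the same agents have a globally exponentially stable equilibrium if the budgets are removed or the quartic cost is replaced by a quadratic one.

## IX. Conclusions

Among strictly convex $C^1$ costs of topic-wise differences, only those that are quadratic on the feasible range guarantee convergence, or a unique Nash equilibrium, on all friendly directed networks with budgets over three or more topics. Every other such cost permits approximately arbitrary dynamics and equilibrium sets on an open part of the budget simplex, and makes equilibria PPAD-hard to approximate. Convergence results for these costs must therefore restrict the network or the preferences. Our approximations are uniform rather than $C^1$, and the proof gives no bound on the number of auxiliary agents as a function of the error. Such bounds remain open, as do the cases of affordable preferences and of nonsmooth costs such as $|s|$.
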